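# A SHORT PROOF OF FINITE CONTINUATION FOR BOUND CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madsen, Nielsen, and Pınar showed that a strictly convex quadratic program with unit bounds can be solved exactly from a Huber approximation of its dual. The sign vector of the smoothed solution is constant for small values of the smoothing parameter, and an extrapolation then gives the optimal primal-dual pair. A short, self-contained proof is given, which likewise needs no nondegeneracy assumption. It rests on a linear system in the primal variables that stays nonsingular when the parameter vanishes. Finite termination of the continuation algorithm in exact arithmetic follows. For integer data the proof also gives an explicit threshold for the parameter.

**Key words.** bound constrained quadratic programming, Huber function, continuation, finite termination, degeneracy

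**AMS subject classifications.** 90C20, 90C31, 65K05

## 1. Introduction.

Let $Q$ be a symmetric positive definite $m\times m$ matrix, and let $d\in\Re^m$. The subject of this paper is the problem

[BCQP]

$$\begin{aligned}\min_y\quad & H(y)=-d^Ty+\tfrac12y^TQy\\ \text{subject to}\quad & -\mathbf 1\le y\le\mathbf 1.\end{aligned}$$

Its dual is an unconstrained problem with an $\ell_1$ term. Madsen, Nielsen, and Pınar [4] replace that term by a Huber function with parameter $\gamma>0$ and follow the minimizer $x_\gamma$ as $\gamma$ decreases. A sign vector records which quadratic piece of the smoothed function contains $x_\gamma$. Their main result consists of three properties, valid for degenerate as well as nondegenerate problems.

- **P1.** The sign vector of $x_\gamma$ is constant for all small $\gamma>0$, and it agrees with every nonzero sign at the dual optimum [4, Theorem 2.3].
- **P2.** On any interval $(0,\gamma^*]$ where the sign vector is constant, an extrapolation from $x_\gamma$ gives the exact primal and dual solutions [4, Theorem 2.2].
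- **P3.** In exact arithmetic, the algorithm that alternates Newton minimization, extrapolation, and reduction of $\gamma$ is finite [4, Theorems 3.1 and 3.2].

We prove all three from the definitions. In P3 we correct a sign in the printed stopping test; see section 3.2.

The analysis in [4] is carried out in the dual variables, where the equations of a piece of the path generally become singular at $\gamma=0$. It first proves that the path converges, and then expands the path by a singular value decomposition to identify the limit. For P1 it goes on to extract a subsequence with a fixed sign vector, separate the degenerate indices from the others, and compare the path with an auxiliary rational curve through the optimum.

In the primal variables there is no singularity. Each sign vector defines a linear system that is uniquely solvable for all $\gamma\ge0$, and *the extrapolation amounts to setting $\gamma=0$ in this system*. Constancy can therefore be proved without reference to the optimum, and optimality is read off at the endpoint. The preliminary convergence theorem, the singular value decomposition, the subsequence, and the special treatment of degenerate indices all disappear. The same system shortens the analysis of Newton's method, where one inequality replaces the study of accumulation points.

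Several ingredients come from earlier work. The one step that we retain from the proof of P1 in [4] is that a rational function changes sign only finitely often. That paper also observes that Huber smoothing corresponds to replacing $Q$ by $Q+\gamma I$. Describing the range of validity of a basis by rational inequalities is standard in parametric complementarity; see Adelgren [1] and, for earlier work on that problem, Väliaho [8]. We borrow this point of view but use none of the results of that theory. Deciding signs for a small parameter from the lowest coefficient of a polynomial is familiar from the perturbation method of Charnes [2]. Finite Newton methods for piecewise quadratic functions are studied by Madsen and Nielsen [3], Sun [7], and Mangasarian [6]. A different piecewise quadratic dual of the bound constrained problem is treated in [5]. We know of no proof of P1–P3 other than the one in [4].

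Section 2 proves P1 and P2, and section 3 proves P3. Section 4, which is not needed for these proofs, gives a threshold for integer data and a degenerate example. Section 5 concludes.

## 2. The dual problem and its solution path.

Write $Q=A^TA$ with $A$ square and nonsingular, and write $d=A^Tb$. Put $r(x)=A^Tx$. The dual problem is to minimize

$$F(x)=\|r(x)\|_1+\tfrac12\|x+b\|^2,$$

where an unmarked norm is Euclidean. Let $y_0$ and $x_0$ be the unique solutions of [BCQP] and of the dual. Expanding the square verifies the identity

$$H(y)+F(x)=\tfrac12\|x+b-Ay\|^2+\sum_{i=1}^m\big(|r_i(x)|+y_ir_i(x)\big).\tag{2.1}$$

The right-hand side is nonnegative for every $x$ and every feasible $y$. Hence

$$y\text{ feasible and }H(y)+F(x)=0\quad\Longrightarrow\quad(y,x)=(y_0,x_0).\tag{2.2}$$

### 2.1. The Huber problem in primal variables.

For $\gamma>0$ let

$$F_\gamma(x)=\sum_{i=1}^m\phi_\gamma(r_i(x))+\tfrac12\|x+b\|^2,\qquad \phi_\gamma(t)=\begin{cases}t^2/(2\gamma)&\text{if }|t|\le\gamma,\\ |t|-\gamma/2&\text{if }|t|>\gamma.\end{cases}$$

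This function is nonnegative, continuously differentiable, and strongly convex. We denote its minimizer by $x_\gamma$.

A *sign vector* is an element $s$ of $\{-1,0,1\}^m$, and we put $W_s=\operatorname{diag}(1-s_i^2)$. For $\gamma\ge0$, the sign vector $s_\gamma(x)$ of a point $x$ has components

$$s_{\gamma i}(x)=\begin{cases}-1&\text{if }r_i(x)<-\gamma,\\ 0&\text{if }|r_i(x)|\le\gamma,\\ 1&\text{if }r_i(x)>\gamma.\end{cases}$$

If $\gamma>0$ and $s_\gamma(x)=s$, then

$$F_\gamma'(x)=A\big(\gamma^{-1}W_sr(x)+s\big)+x+b.\tag{2.3}$$

Substitute $x=Ay-b$, so that $r=Qy-d$. The right-hand side of (2.3) becomes $A(\gamma^{-1}W_sr+s+y)$, which vanishes if and only if

$$\begin{aligned}y_i&=-s_i&&\text{if }s_i\ne0,\\ (Qy-d)_i+\gamma y_i&=0&&\text{if }s_i=0.\end{aligned}\tag{2.4}$$

Now consider (2.4) for an arbitrary sign vector $s$ and any $\gamma\ge0$. The first line fixes some components of $y$. The remaining ones satisfy a system whose matrix is a principal submatrix of $Q+\gamma I$, and this matrix is positive definite *also at $\gamma=0$*. Thus (2.4) has a unique solution $y^s(\gamma)$. By Cramer's rule, its components are rational functions of $\gamma$ with no pole in $[0,\infty)$. The same is true of

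$$x^s(\gamma)=Ay^s(\gamma)-b\qquad\text{and}\qquad r^s(\gamma)=Qy^s(\gamma)-d.$$

For $\gamma>0$ we have shown that a point with sign vector $s$ minimizes $F_\gamma$ exactly when it equals $x^s(\gamma)$. Applying this to the points $x_\gamma$ and $x^s(\gamma)$ gives

$$s_\gamma(x_\gamma)=s\iff s_\gamma(x^s(\gamma))=s,\qquad\text{and in that case }x_\gamma=x^s(\gamma).\tag{2.5}$$

### 2.2. The relation between the path and the optimal pair.

Let $\gamma>0$, $s=s_\gamma(x_\gamma)$, and $W=W_s$. The extrapolation of [4] is

$$\hat x=x_\gamma+\gamma u,\qquad \hat y=WA^Tv-s,\tag{2.6}$$

where $u$ and then $v$ are computed as the minimum-norm solutions of

$$AWA^Tu=As+b+x_\gamma,\qquad AWA^Tv=As+b+\hat x.\tag{2.7}$$

We first identify its output, whether or not $\gamma$ is small.

**THEOREM 2.1.** *Let $\gamma>0$ and $s=s_\gamma(x_\gamma)$. Then both systems in (2.7) are consistent, and $(\hat y,\hat x)=(y^s(0),x^s(0))$.*

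*Proof.* For every $t\ge0$, system (2.4) says that

$$y^s(t)+s=Wy^s(t),\qquad Wr^s(t)=-tWy^s(t).\tag{2.8}$$

The first equation gives $As+b+x^s(t)=AWy^s(t)$. Cancelling $A$, we obtain

$$AWA^Tz=As+b+x^s(t)\iff WA^Tz=Wy^s(t).\tag{2.9}$$

Recall that $x_\gamma=x^s(\gamma)$, and put $u=(x^s(0)-x^s(\gamma))/\gamma$. By (2.8),

$$WA^Tu=Wy^s(\gamma),\qquad u=AW\big(y^s(0)-y^s(\gamma)\big)/\gamma.$$

So $u$ solves (2.9) with $t=\gamma$ and is orthogonal to the null space of $WA^T$. It is therefore the minimum-norm solution, and $\hat x=x^s(0)$.

The second system is now (2.9) with $t=0$. It is consistent because $A^T$ is nonsingular, and every solution gives $\hat y=Wy^s(0)-s=y^s(0)$. ∎

The next theorem is the main result.

**THEOREM 2.2.** *There are a number $\gamma^*>0$ and a sign vector $s$ such that*

(i) *$s_\gamma(x_\gamma)=s$ for $0<\gamma\le\gamma^*$;*

(ii) *$(y^s(0),x^s(0))=(y_0,x_0)$, and $H(y_0)+F(x_0)=0$;*

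(iii) *$s_i=1$ if $r_i(x_0)>0$, and $s_i=-1$ if $r_i(x_0)<0$.*

*Proof.* Consider the finitely many rational functions

$$r_i^\sigma(\gamma)\pm\gamma,\qquad \sigma\in\{-1,0,1\}^m,\quad i=1,\dots,m.\tag{2.10}$$

Each is continuous on $[0,\infty)$, and each either vanishes identically or has finitely many zeros. Choose $\gamma^*>0$ smaller than every positive zero of those that do not vanish identically. On $(0,\gamma^*]$ each function is then always positive, always negative, or always zero. Hence, for every $\sigma$, the vector $s_\gamma(x^\sigma(\gamma))$ is constant on this interval.

Take $s=s_{\gamma^*}(x_{\gamma^*})$. By (2.5), the equality $s_\gamma(x^s(\gamma))=s$ holds at $\gamma^*$, and so it holds throughout $(0,\gamma^*]$. Using (2.5) again gives (i).

For these $\gamma$, system (2.4) and the definition of the sign vector show that $y=y^s(\gamma)$ and $r=r^s(\gamma)$ satisfy

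$$\begin{aligned}r_i&=-\gamma y_i,&|y_i|&\le1&&\text{if }s_i=0,\\ y_i&=-s_i,&s_ir_i&\ge0&&\text{if }s_i\ne0.\end{aligned}\tag{2.11}$$

By continuity, (2.11) also holds at $\gamma=0$. There it shows that $y$ is feasible and that $|r_i|+y_ir_i=0$ for all $i$. Thus (2.1) vanishes at $(y^s(0),x^s(0))$, and (2.2) gives (ii). If $r_i(x_0)\ne0$, then the first line of (2.11) is impossible at $\gamma=0$, and the second line gives (iii). ∎

Parts (i) and (iii) are P1. If the sign vector is constant on any interval $(0,\bar\gamma]$, its value must be the $s$ of (i). Theorem 2.1 and (ii) then give $(\hat y,\hat x)=(y_0,x_0)$ on that whole interval, which is P2.

The convergence theorem and the nondegenerate case of [4] are now consequences.

**COROLLARY 2.1.** *We have $x_\gamma\to x_0$ as $\gamma\searrow0$. If $|y_{0i}|<1$ whenever $r_i(x_0)=0$, then $s_\gamma(x_\gamma)=s_0(x_0)$ for $0<\gamma\le\gamma^*$.*

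*Proof.* For small $\gamma$ we have $x_\gamma=x^s(\gamma)$, which tends to $x^s(0)=x_0$. By (2.4), $|y_{0i}|<1$ forces $s_i=0$. Together with (iii), this proves the second claim. ∎

## 3. The algorithm.

We now state the two loops of the algorithm of [4] and prove that they are finite. All computations are assumed to be exact.

### 3.1. Minimizing $F_\gamma$.

Fix $\gamma>0$, and let $\mathcal C_s$ be the closure of $\{x:s_\gamma(x)=s\}$. This set is nonempty since $A$ is nonsingular, and by continuity (2.3) holds on all of it. The Newton algorithm is as follows.

> **repeat**
>
> &emsp; $s\leftarrow s_\gamma(x)$
>
> &emsp; solve $(I+\gamma^{-1}AW_sA^T)h=-F_\gamma'(x)$
>
> &emsp; **if** $x+h\in\mathcal C_s$ **then** return $x+h$
>
> &emsp; $x\leftarrow x+\alpha h$, where $\alpha\ge0$ minimizes $F_\gamma(x+\alpha h)$

**THEOREM 3.1.** *From any starting point, the Newton algorithm returns $x_\gamma$ after finitely many iterations.*

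*Proof.* For fixed $s$, the right-hand side of (2.3) is affine in $x$, and $h$ is the step to its zero. Thus $x+h=x^s(\gamma)$. If this point lies in $\mathcal C_s$, then $F_\gamma'$ vanishes there, and the algorithm returns $x_\gamma$.

There are finitely many sign vectors and each $\mathcal C_s$ is closed. So there is a $\rho>0$ such that $\operatorname{dist}(x^s(\gamma),\mathcal C_s)\ge\rho$ for all $s$ with $x^s(\gamma)\notin\mathcal C_s$. Since $x\in\mathcal C_s$, every iteration that does not stop has $\|h\|\ge\rho$.

The gradient $F_\gamma'$ is Lipschitz with constant $L=1+\|A\|^2/\gamma$, and the equation for $h$ gives $F_\gamma'(x)^Th\le-\|h\|^2$. In an iteration that does not stop, the usual descent estimate therefore yields

$$F_\gamma(x+\alpha h)\le F_\gamma(x+h/L)\le F_\gamma(x)+\frac{F_\gamma'(x)^Th}{L}+\frac{\|h\|^2}{2L}\le F_\gamma(x)-\frac{\rho^2}{2L}.$$

As $F_\gamma\ge0$, there can be only finitely many such iterations. ∎

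### 3.2. Testing optimality and decreasing $\gamma$.

Choose $\gamma^0>0$ and $\beta\in(0,1)$, and start with $\gamma=\gamma^0$.

> **repeat**
>
> &emsp; compute $x_\gamma$ by the Newton algorithm
>
> &emsp; compute $(\hat y,\hat x)$ from (2.6)–(2.7)
>
> &emsp; **if** $\hat y$ is feasible and $H(\hat y)+F(\hat x)=0$ **then** return $(\hat y,\hat x)$
>
> &emsp; $\gamma\leftarrow\beta\gamma$

The starting points of the Newton algorithm are arbitrary, so the warm starts of [4] are covered. In [4] the duality gap is printed as $H-F$. With the definitions used there and here, the optimal values are negatives of each other, so the gap is $H+F$.

**THEOREM 3.2.** *The continuation algorithm returns $(y_0,x_0)$ after finitely many Newton iterations in total. With $\gamma^*$ as in Theorem 2.2, the number of Huber problems solved is at most*

$$1+\max\left\{0,\left\lceil\frac{\log(\gamma^0/\gamma^*)}{\log(1/\beta)}\right\rceil\right\}.\tag{3.1}$$

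*Proof.* Each pass is finite by Theorem 3.1. By (2.2), only the optimal pair can satisfy the test. By Theorems 2.1 and 2.2, the test is satisfied as soon as $\gamma=\beta^k\gamma^0\le\gamma^*$. ∎

This proves P3.

## 4. An explicit threshold and an example.

### 4.1. Integer data.

The functions (2.10) involve only $Q$ and $d$, and not the factor $A$ or the unknown optimum. Cauchy's classical argument for bounding the roots of a polynomial therefore makes $\gamma^*$ explicit.

**THEOREM 4.1.** *Suppose that $Q$ and $d$ have integer entries, and let*

$$K=1+\max_i\Big(|d_i|+\sum_j|Q_{ij}|\Big).$$

*Then Theorem 2.2 holds with $\gamma^*=K^{-(m+1)}$.*

*Proof.* Fix a sign vector $s$ and an index $i$. Let $q_j^T$ be row $j$ of $Q$, and write (2.4) as $By=c$. Row $j$ of $[\,B\mid c\,]$ is $[\,e_j^T\mid -s_j\,]$ if $s_j\ne0$, and $[\,q_j^T+\gamma e_j^T\mid d_j\,]$ otherwise. Taking a Schur complement gives

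$$p(\gamma):=\det\begin{pmatrix}B&c\\ q_i^T&d_i\mp\gamma\end{pmatrix}=-\big(r_i^s(\gamma)\pm\gamma\big)\det B.$$

Here $p$ is a polynomial with integer coefficients, and $\det B\ne0$ for $\gamma\ge0$.

In each of the $m+1$ rows, the absolute values of all polynomial coefficients sum to at most $K$; note that $K\ge2$. Expanding the determinant shows that the absolute values of the coefficients of $p$ sum to at most $N=K^{m+1}$. If $p\not\equiv0$ and its lowest term has degree $k$, then

$$|p(\gamma)|\ge\gamma^k\big(1-(N-1)\gamma\big)>0\qquad\text{for }0<\gamma\le1/N.$$

So $1/N$ is an admissible choice of $\gamma^*$ in the proof of Theorem 2.2. ∎

For integer data and fixed $\gamma^0$ and $\beta$, the bound (3.1) is thus $O(m\log K)$.

### 4.2. A degenerate problem.

Take

$$Q=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad d=\begin{pmatrix}7\\3\end{pmatrix}.$$

Then $y_0=(1,1)^T$ and $r(x_0)=0$, so both indices are degenerate. For $s=(-1,0)^T$, system (2.4) gives

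$$y^s(\gamma)=\Big(1,\ \frac1{1+\gamma}\Big)^T,\qquad r^s(\gamma)=-\frac{\gamma}{1+\gamma}\,(2,1)^T.$$

By (2.5), $s_\gamma(x_\gamma)=s$ for $0<\gamma<1$. The limiting sign vector thus differs from $s_0(x_0)=0$, and $y^s(\gamma)\ne y_0$ throughout this interval. Setting $\gamma=0$ nevertheless returns $y_0$ exactly. Here $H(y_0)=-5$ and $F(x_0)=5$, which also illustrates the sign in the stopping test.

## 5. Summary and concluding remarks.

The finiteness theory of Madsen, Nielsen, and Pınar for [BCQP] reduces to properties of the linear system (2.4). Its solution at the current value of $\gamma$ gives the Newton point, and its solution at zero gives the extrapolated pair. Its rational dependence on $\gamma$ makes the sign vector eventually constant. None of these facts depends on nondegeneracy.

For integer data we also obtained an explicit bound on the number of Huber problems. We do not claim a polynomial bound on the total work, since we have not proved one for the number of Newton iterations within each problem.
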